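# A Sharp Convergence Threshold for the Block SOR Method for Positive Definite Second-Order Cone Complementarity Problems, and Undecidability Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block successive overrelaxation (SOR) method of Hayashi, Yamaguchi, Yamashita and Fukushima for symmetric positive definite second-order cone complementarity problems has two parameters, $\omega$ and $\gamma$. It is known to converge when $0<\omega<2$ and $|\gamma-1|\le 2/\omega-1$, and it was observed to converge on most test problems outside this range. For every pair outside the range with $\omega<2$, we give an explicit threshold $\kappa^*$. The method converges if the diagonal blocks of the matrix have condition numbers below $\kappa^*$, and it can cycle if they equal $\kappa^*$. Our main result is that, under any larger bound on these condition numbers, the method can simulate a universal Turing machine. There is then a single positive definite matrix for which it is undecidable, given the constant vector, whether the iterates started at the origin converge. This holds although the solution is unique, strictly complementary and locally attracting. Finally, we show that the safeguarded Newton procedure proposed for the subproblems can fail inside the known range when $(\gamma\omega)^2>104/27$. All results refer to exact arithmetic.

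**Keywords:** Second-order cone complementarity problem; Successive overrelaxation; Regular splitting; Undecidability

## 1 Introduction

Let $\mathcal K^l=\{(x_1,x_2)\in\Re\times\Re^{l-1}\mid x_1\ge\|x_2\|\}$ be the second-order cone, and let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$. We consider the affine second-order cone complementarity problem SOCCP$(q,M,\mathcal K)$:

$$\text{Find } z \text{ such that } z\in\mathcal K,\quad Mz+q\in\mathcal K,\quad z^T(Mz+q)=0. \tag{1.1}$$

The matrix $M$ is symmetric and positive definite throughout, so there is exactly one solution $z^*$.

For linear equations with such a matrix, the SOR method converges if and only if $0<\omega<2$ [13]. The same range applies to the linear complementarity problem (LCP) [6, 11]. Hayashi, Yamaguchi, Yamashita and Fukushima [8] extended the method to (1.1). To make the subproblems tractable, they also split each diagonal block $M_{ii}$, using a second parameter $\gamma\ge0$. The three sufficient conditions for convergence in [8, Theorem 3.1] can be written together as

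$$0<\omega<2,\qquad |\gamma-1|\le\nu:=2/\omega-1. \tag{1.2}$$

Zhang and Yang [14] later proved a linear rate for the underlying splitting method and proposed another block SOR scheme. Modulus-based variants have also been studied [10].

The experiments in [8, Table 4] suggest that (1.2) is conservative. Failures outside the range were rare, and for $\gamma=0$ and $\gamma=2$ the best value found, $\omega=1.1$, violates it. One would therefore like a larger range, or at least a test that identifies the problems on which a given pair $(\omega,\gamma)$ works. For linear equations, the Jordan form of the iteration matrix provides such a test. We know of no earlier answer to either question for (1.1).

In this paper we answer both. Suppose that $0<\omega<2$ and that (1.2) fails, and put

$$\kappa^*:=\frac{|\gamma-1|+\nu}{|\gamma-1|-\nu}. \tag{1.3}$$

For the two pairs just mentioned, $\kappa^*=10$. The method converges if every $M_{ii}$ has condition number less than $\kappa^*$, and it can cycle at $\kappa^*$ (Theorem 2.1). In particular, no point can be added to (1.2). If the condition numbers may exceed $\kappa^*$ by any positive amount, the iterates can reproduce the orbits of a large class of piecewise affine maps (Theorem 4.1). As a consequence, no algorithm can identify the vectors $q$ for which the method converges from the origin, even for one fixed $M$ (Theorem 4.2).

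Undecidability is well known for iterations of piecewise affine maps [3, 12], and we use the universal network of Siegelmann and Sontag [12]. Simulations of computation by online gradient descent are given in [5]. The weights in a network can be chosen freely. Here the only couplings are the entries of a symmetric positive definite matrix, which also determines the splitting, and the splitting of each block is arbitrarily close to a regular one. Most of our work goes into overcoming these restrictions.

We also examine the subproblem solver [8, Procedure 4.1], which is stated there to be globally convergent. We show that this statement fails for some parameters satisfying (1.2), including $(\omega,\gamma)=(1,2)$ (Theorem 5.1).

Section 2 establishes the threshold. Section 3 constructs linear SOR iterations with prescribed behavior on an invariant subspace. Section 4 uses them to prove the main results. Section 5 treats the subproblem solver, and Section 6 lists open questions.

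## 2 Block SOR method and its convergence threshold

In this section, we recall the method and show that, outside (1.2), it contains a scalar SOR method with relaxation factors on both sides of 2.

Partition $M$ into blocks $M_{ij}\in\Re^{n_i\times n_j}$, and define

$$B_{ii}=\begin{pmatrix}a_1/\omega&0\\ \gamma a_2&A_3/\omega\end{pmatrix}\quad\text{for}\quad M_{ii}=\begin{pmatrix}a_1&a_2^T\\ a_2&A_3\end{pmatrix},\quad a_1\in\Re .$$

If $n_i=1$, then $B_{ii}=M_{ii}/\omega$. One sweep of the method computes $z_1^{k+1},\dots,z_m^{k+1}$ in turn from

$$\begin{gathered}z_i^{k+1}\in\mathcal K^{n_i},\qquad w_i\in\mathcal K^{n_i},\qquad w_i^Tz_i^{k+1}=0,\\ w_i:=B_{ii}(z_i^{k+1}-z_i^k)+q_i+\sum_{j<i}M_{ij}z_j^{k+1}+\sum_{j\ge i}M_{ij}z_j^k .\end{gathered} \tag{2.1}$$

If $B_{ii}$ is positive definite, then (2.1) is strongly monotone. It therefore has a unique solution, which depends continuously on the data. This will be the case in all our examples.

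If every $2B_{ii}-M_{ii}$ is positive definite, then the splitting is regular and $z^k\to z^*$ for every $z^0\in\mathcal K$. This follows from Theorem 2.2 and the proof of Theorem 3.1 in [8].

In Sections 2–4 we make the following assumption.

**Assumption A** *We have $0<\omega<2$, $\gamma\ge0$ and $|\gamma-1|>\nu$. A number $\kappa>\kappa^*$ is fixed.*

The scalar projected SOR method for an LCP with data $(p,N)$ and relaxation factors $\tau=(\tau_i)$ is

$$t_i^{k+1}=\Big(t_i^k-\frac{\tau_i}{N_{ii}}\Big[p_i+\sum_{j<i}N_{ij}t_j^{k+1}+\sum_{j\ge i}N_{ij}t_j^k\Big]\Big)_+ , \tag{2.2}$$

where $(\cdot)_+$ denotes the positive part. Let $e_\pm=(1,\pm1)^T$, and write each block of $z\in(\Re^2)^m$ as $z_i=t_ie_++t_i'e_-$. Then $z_i\in\mathcal K^2$ if and only if $t_i,t_i'\ge0$.

**Lemma 2.1** *There is an open interval $J$, with $2\in J\subset(1,3)$, that has the following property. For every symmetric positive definite $N\in\Re^{m\times m}$ and every $\tau\in J^m$, there are $d_i>0$ such that the matrix $M$ defined by*

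$$z^TMz=t^TNt+\sum_i d_i(t_i')^2$$

*has $\operatorname{cond}(M_{ii})<\kappa$ and $B_{ii}$ positive definite for all $i$.*

*Moreover, let $q^Tz=p^Tt+R\sum_it_i'$, and suppose that the sequence (2.2) with $t^0=0$ is bounded by $c$. If $R$ is large enough in terms of $M$ and $c$, then the block SOR iterates on $(\mathcal K^2)^m$ from $z^0=0$ are $z_i^k=t_i^ke_+$.*

**Proof.** Put

$$A(\rho)=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad \Gamma(\rho)=\begin{pmatrix}1/\omega&0\\ \gamma\rho&1/\omega\end{pmatrix},\qquad \rho_0=\frac{\nu}{1-\gamma}.$$

Then $|\rho_0|<1$ and $\operatorname{cond}A(\rho_0)=\kappa^*$. Since $u^T(2\Gamma(\rho_0)-A(\rho_0))u=\nu(u_1-u_2)^2$, the matrix $\Gamma(\rho_0)$ is positive definite. Furthermore,

$$\frac{e_+^T\Gamma(\rho)e_+}{e_+^TA(\rho)e_+}=\frac12+\frac{\nu+(\gamma-1)\rho}{2(1+\rho)},$$

and the last term changes sign at $\rho_0$. Hence, for every $\tau_i$ in a small interval $J$ about 2, this ratio equals $1/\tau_i$ at some $\rho_i$ near $\rho_0$. We take $J$ so small that $A(\rho_i)$ and $\Gamma(\rho_i)$ are positive definite and $\operatorname{cond}A(\rho_i)<\kappa$.

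Set $c_i=N_{ii}/(2+2\rho_i)$ and $d_i=2c_i(1-\rho_i)$. Then $M_{ii}=c_iA(\rho_i)$, $B_{ii}=c_i\Gamma(\rho_i)$ and $e_+^TB_{ii}e_+=N_{ii}/\tau_i$.

Now substitute $z_i^k=t_i^ke_+$ into (2.1). Equation (2.2) says exactly that $t_i^{k+1}$ and $e_+^Tw_i$ are nonnegative with product zero. In addition,

$$e_-^Tw_i=R-c_i\gamma\rho_i(t_i^{k+1}-t_i^k),$$

which is positive for large $R$. Thus (2.1) holds, and uniqueness of its solution gives the assertion. ∎

**Theorem 2.1** *Under Assumption A, the following statements hold.*

(a) *If $\operatorname{cond}(M_{ii})<\kappa^*$ for all $i$, then the block SOR method converges to $z^*$ for every $q$ and every $z^0\in\mathcal K$.*

(b) *There is a problem with $\mathcal K=\mathcal K^2$ and $\operatorname{cond}(M)=\kappa^*$ whose iterates from $z^0=0$ have period two.*

**Proof.** (a) Blocks with $n_i=1$ are regular because $\omega<2$. For any other block, let $u=(u_1,u_2)\ne0$. Wielandt's inequality [9, Section 7.4] gives

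$$2|u_1a_2^Tu_2|\le\frac{\operatorname{cond}(M_{ii})-1}{\operatorname{cond}(M_{ii})+1}\,(a_1u_1^2+u_2^TA_3u_2).$$

The fraction is less than $\nu/|\gamma-1|$. Therefore

$$u^T(2B_{ii}-M_{ii})u=\nu(a_1u_1^2+u_2^TA_3u_2)+2(\gamma-1)u_1a_2^Tu_2>0,$$

and the splitting is regular.

(b) Apply Lemma 2.1 with $m=1$, $N=1$, $p=-1$ and $\tau_1=2$. Then $M$ is a multiple of $A(\rho_0)$, and (2.2) gives $0,2,0,2,\dots$. ∎

For $\omega\ge2$, the problem with $\mathcal K=\mathcal K^1$, $M=1$ and $q=-1$ gives the iterates $0,\omega,0,\dots$. Together with (b), this shows that *(1.2) is necessary and sufficient for convergence on all positive definite problems*.

Our examples in Sections 2–4 use two-dimensional cones. Adding uncoupled coordinates on which $q$ vanishes produces the same iterates on cones of any larger dimensions.

## 3 Linear SOR iterations with a prescribed invariant part

In the previous section, we obtained all relaxation factors in $J$. In this section, we use them to build a convergent linear SOR iteration whose action and energy on an invariant subspace are given in advance.

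Let $N$ be symmetric with positive diagonal, and let $\tau\in J^m$. Let $\hat B$ be the lower triangular matrix with $\hat B_{ii}=N_{ii}/\tau_i$ and $\hat B_{ij}=N_{ij}$ for $j<i$. Without the positive parts, (2.2) has the iteration matrix

$$S(N,\tau)=I-\hat B^{-1}N .$$

We use the classical relation between SOR and products of relaxed projections; see, for example, [2]. For $a\in\Re^d\setminus\{0\}$ and $\tau\in J$, put $F(a,\tau)=I-\tau aa^T/\|a\|^2$. This matrix is invertible.

A *word* is a sequence $(a_1,\tau_1),\dots,(a_m,\tau_m)$ of such pairs. We write $F_i=F(a_i,\tau_i)$, $T_0=I$ and $T_i=F_i\cdots F_1$, and call $T_m$ the *product* of the word. Let $A$ have the columns $a_i$, and let $N=A^TA$. Forward substitution shows that $y=\hat B^{-1}A^Tx$ satisfies $x-\sum_{j\le i}y_ja_j=T_ix$. Hence

$$(\hat B^{-1}A^Tx)_i=\frac{\tau_i\,a_i^TT_{i-1}x}{\|a_i\|^2},\qquad A\hat B^{-1}A^T=I-T_m. \tag{3.1}$$

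The words of length $m$ form an open subset of $\Re^{m(d+1)}$. We call a word *submersive* if the derivative of the product map at that word is onto $\Re^{d\times d}$. The spectral radius is denoted by $\varrho$.

**Lemma 3.1** *Let $T\in\Re^{d\times d}$ be invertible with $\varrho(T)<1$, and let $e$ be a real eigenvector of $T$. Then $T$ is the product of a submersive word of length $m>d$ such that*

(i) *$a_1,\dots,a_d$ are linearly independent, and $\det(I-T_i)>0$ for $d\le i\le m$;*

(ii) *$a_i^TT_{i-1}e\ne0$ for $1\le i\le m$.*

**Proof.** The matrices $F(a,2)$ are reflections, so they generate the orthogonal group. The matrix $F(a,\tau)F(a,2)$ fixes $a^\perp$ and multiplies $a$ by $\tau-1$, which ranges over a neighborhood of 1. Its powers therefore give every positive stretch along $a$. By the singular value decomposition, every invertible matrix is the product of a word.

There are only countably many lengths, so Sard's theorem shows that some word is submersive. A submersive word remains submersive when it is extended at either end. Hence every invertible matrix is the product of a submersive word. We start with a concatenation of two submersive words whose overall product is $T$.

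We first arrange (i). Fix $\tau_0\in J$ with $\tau_0<2$, and an orthonormal basis $u_1,\dots,u_d$. Place $2j$ copies of $(u_1,\tau_0),\dots,(u_d,\tau_0)$ at the beginning of the word. The product becomes $cT$, where $c=(\tau_0-1)^{2j}\in(0,1)$. For large $j$, every $T_i$ with $i\ge d$ has norm less than 1, so (i) holds.

It remains to raise $c$ to 1 while preserving (i). Let $X=\theta T$ with $\theta\in[c,1]$, and put $Y=(I+X)(I-X)^{-1}$. The eigenvalues of $Y$ have positive real parts, so $\operatorname{tr}Y>0$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. Applying this to $Y+Y^T$, we obtain a new orthonormal basis with $u_l^TYu_l=\operatorname{tr}Y/d$ for all $l$. The determinant formula for a rank-one update gives

$$\det(I-F(u_l,2)X)=\det(I-X)\,u_l^TYu_l .$$

These determinants and $\det(I-X)$ thus have a positive lower bound independent of $\theta$. For small $h>0$, append

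$$(u_1,2),\ (u_1,2+h),\ \dots,\ (u_d,2),\ (u_d,2+h)$$

to a word with product $X$. The product becomes $(1+h)X$. Each new partial product is within $O(h)$ of $X$ or of some $F(u_l,2)X$, uniformly in $\theta$. Hence (i) is preserved for all $h$ below a fixed bound. Finitely many such steps lead from $cT$ to $T$.

Finally, we arrange (ii). Cut the word into two submersive parts. Choose neighborhoods of the parts in which they remain submersive and their concatenation satisfies (i). In the first neighborhood, impose $a_i^TT_{i-1}e\ne0$ at every position $i$. In the second, impose $a_i^T(F_m\cdots F_{i+1})^{-1}e\ne0$ at every position. Each expression is linear in $a_i$ with a nonzero coefficient vector, so these conditions define dense open subsets.

Both product maps are open and continuous. The images of the two subsets are therefore open and dense in neighborhoods of the two original products. Consequently, there is an $X$ in the first image such that $TX^{-1}$ lies in the second. The corresponding word has product $T$. At a position $i$ in its second part, $T_ie$ is a nonzero multiple of $(F_m\cdots F_{i+1})^{-1}e$. Thus $(1-\tau_i)a_i^TT_{i-1}e=a_i^TT_ie\ne0$, which proves (ii). ∎

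The matrix $A^TA$ is singular. We next make it positive definite without changing $T$, and in such a way that all the remaining eigenvalues move into the unit disk. We use the theorem of Fisher and Fuller [7] (see also [1]): *if all leading principal minors of a real square matrix $P$ are positive, then there is a positive diagonal matrix $D$ such that all eigenvalues of $D^{-1}P$ are real and positive.*

**Proposition 3.1** *Let $T$ and $e$ be as in Lemma 3.1, and let $Q\in\Re^{d\times d}$ be symmetric positive definite. Then there are $m$, a symmetric positive definite $N\in\Re^{m\times m}$, $\tau\in J^m$ and $\Xi\in\Re^{m\times d}$ such that $S=S(N,\tau)$ satisfies*

$$S\Xi=\Xi T,\qquad \Xi^TN\Xi=Q,\qquad \Xi e>0,\qquad \varrho(S)<1. \tag{3.2}$$

**Proof.** After the change of basis $Q^{1/2}$, we may assume that $Q=I$. It is enough to make all entries of $\Xi e$ nonzero, since changing the signs of variables then makes them positive.

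Take the word of Lemma 3.1. For this word and all nearby words, form $\hat B$ from $A^TA$ and put $\Xi_0=\hat B^{-1}A^T(I-T_m)^{-1}$. By (3.1),

$$A\Xi_0=I,\qquad S(A^TA,\tau)\,\Xi_0=\Xi_0T_m .$$

The matrix $S(A^TA,\tau)$ is the identity on $\ker A$, which is complementary to the range of $\Xi_0$. For the original word, all entries of $\Xi_0e$ are nonzero by (ii) and (3.1).

We first choose a direction of perturbation. By (i), $\ker A$ has a basis matrix $Z$ whose last $m-d$ rows form the identity. Fix $i>d$. Let $A_i$ consist of the first $i$ columns of $A$. Let $\hat B_i$ and $Z_i$ be the leading $i\times i$ and $i\times(i-d)$ submatrices of $\hat B$ and $Z$.

Put $U=(A_i^+,Z_i)$, where $A_i^+$ is a right inverse of $A_i$. The first $d$ rows of $U^{-1}$ form $A_i$. Hence the leading $d\times d$ block of $(U^T\hat B_iU)^{-1}$ is $A_i\hat B_i^{-1}A_i^T=I-T_i$. Jacobi's identity for complementary minors yields

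$$\det(Z_i^T\hat B_iZ_i)=(\det U)^2\,\det\hat B_i\,\det(I-T_i)>0 .$$

These are the leading principal minors of $Z^T\hat BZ$. For the original word, we can therefore choose a positive diagonal $D$ such that all $m-d$ zeros of

$$\mu\mapsto\det(\mu Z^T\hat BZ-D) \tag{3.3}$$

are positive. Put $E=\operatorname{diag}(0,D)$ and $N_\varepsilon=A^TA+\varepsilon E$. For all nearby words we have $Z^TEZ=D$, so $N_\varepsilon$ is positive definite when $\varepsilon>0$.

We next adjust the word. Let $\Pi$ be the spectral projector of $S(N_\varepsilon,\tau)$ for a fixed disk about zero with radius in $(\varrho(T),1)$. It is smooth in the word and in $\varepsilon$, near the original word and $\varepsilon=0$. Define

$$\Xi=\Pi\Xi_0\,(\Xi_0^T\Pi^TN_\varepsilon\Pi\Xi_0)^{-1/2}.$$

Then $\Xi^TN_\varepsilon\Xi=I$ and $S(N_\varepsilon,\tau)\Xi=\Xi T'$, where $T'$ is also smooth. At $\varepsilon=0$ we have $\Xi=\Xi_0$ and $T'=T_m$. Since the original word is submersive, the implicit function theorem gives a word depending continuously on small $\varepsilon$ for which $T'=T$. The entries of $\Xi e$ remain nonzero.

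It remains to locate the other $m-d$ eigenvalues. Let $\hat B_\varepsilon$ be the triangular matrix associated with $N_\varepsilon$ and the adjusted word. The number $1-\varepsilon\mu$ is an eigenvalue exactly when $\varepsilon\mu\hat B_\varepsilon-N_\varepsilon$ is singular. Multiply this matrix on the right by $(A^T(AA^T)^{-1},Z)$ and on the left by its transpose, and divide the last $m-d$ rows by $\varepsilon$. The result is

$$\begin{pmatrix}-I+O(\varepsilon)&O(\varepsilon)\\ O(1)&\mu Z^T\hat B_\varepsilon Z-D\end{pmatrix}.$$

Up to sign, its determinant converges to (3.3) locally uniformly in $\mu$. By Hurwitz's theorem, the remaining eigenvalues are $1-\varepsilon(\mu_j+o(1))$ with $\mu_j>0$. They lie in the open unit disk for small $\varepsilon>0$. ∎

## 4 Simulation and undecidability

In this section, we couple the linear iteration of Proposition 3.1 to variables that do meet their constraints. Symmetry and positive definiteness restrict the response of the linear iteration to a constant input. We therefore perform the computation in the even sweeps. The terms needed to meet the restriction act in the odd sweeps, where the projection removes them.

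A *network map* is a map $f:\Re^r\to\Re^r$ of the form $f(x)=V_0(W_0x+c_0)_+$, with arbitrary matrices $V_0,W_0$ and vector $c_0$. The solution $z^*$ is *strictly complementary* if $z^*+Mz^*+q\in\operatorname{int}\mathcal K$. It is *locally attracting* if the method converges to it linearly from all sufficiently close points of $\mathcal K$.

**Theorem 4.1** *Suppose that Assumption A holds. Let $f$ be a network map, let $X$ be a compact set with $f(X)\subset X$, and let $\eta:\Re^r\to\Re$ be linear. Then there are a product $\mathcal K$ of copies of $\mathcal K^2$, a symmetric positive definite $M$, an affine map $q(\cdot)$ and a linear map $\Phi$ with the following properties.*

*Every $B_{ii}$ is positive definite, and $\operatorname{cond}(M_{ii})<\kappa$. For each $x_0\in X$, the solution $z^*$ of SOCCP$(q(x_0),M,\mathcal K)$ is strictly complementary and locally attracting. If $x_{j+1}=f(x_j)$ and $\{z^k\}$ is the block SOR sequence from $z^0=0$, then:*

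(a) *If $\eta(x_j)=0$ for all $j$, then $\{z^k\}$ is bounded and does not converge, and*
$$\Phi(z^{2j}-z^*)=(x_j,1),\qquad\Phi(z^{2j+1}-z^*)=0\qquad(j\ge0).$$

(b) *If $\{\eta(x_j)\}$ has a first nonzero term and this term is 1, then $z^k\to z^*$.*

**Proof.** *Step 1: an auxiliary recursion.* Put $\delta=1/4$, and define

$$\pi(x)=\big(W_0x+c_0,\ x,\ -x,\ 1-\eta(x)\big)\in\Re^l,$$
$$V(u_1,u_2,u_3,u_4)=\big(V_0u_1-\delta u_2+\delta u_3,\ (1-\delta)u_4\big)\in\Re^{r+1}.$$

Then

$$\delta(x,1)+V\pi(x)_+=\big(f(x),\ \delta+(1-\delta)(1-\eta(x))_+\big). \tag{4.1}$$

Since $V$ is onto, we can choose $\sigma_0$, affine in $x_0$, with $V\sigma_0=(x_0,1)$. Let $c$ bound $\|\pi(\theta x)\|_\infty$ for $x\in X$ and $\theta\in[0,1]$. Let $c'\ge c/(1-\delta)$ bound $\|\sigma_0\|_\infty$ on $X$, and take $\Lambda>c'+3c$. With $\mathbf 1$ the vector of ones, define $W$ and $b$ by

$$W\sigma+b=\pi(x)+\Lambda(h-1)\mathbf 1,\qquad\text{where }(x,h)=V\sigma .$$

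Thus $b=\pi(0)-\Lambda\mathbf 1<0$. Consider the recursion

$$u_0=0,\qquad u_{j+1}=(W\sigma_j+b)_+,\qquad\sigma_{j+1}=\delta\sigma_j+u_{j+1}. \tag{4.2}$$

In case (a), equation (4.1) gives $V\sigma_j=(x_j,1)$ for all $j$. In case (b), this holds up to the first index $j_*$ with $\eta(x_{j_*})=1$, and then $V\sigma_{j_*+1}=(x_{j_*+1},\delta)$. Since $\Lambda(1-\delta)>c$, induction gives $u_{j+1}=0$ and $\sigma_{j+1}=\delta\sigma_j$ for all $j>j_*$.

In both cases, $0\le u_j\le c\mathbf 1$ and $\|\sigma_j\|_\infty\le c'$. Also, $(x,h)=V\sigma_j$ satisfies $x\in[0,1]X$ and $0\le h\le1$. Since $b-W\sigma_j=2\pi(0)-\pi(x)-\Lambda(1+h)\mathbf 1$, we obtain

$$-u_j+(1-\delta)\sigma_j-W\sigma_j+b\le(c'+3c-\Lambda)\mathbf 1<0. \tag{4.3}$$

*Step 2: the linear part.* On $\Re^l\times\Re^l\times\Re$, define

$$T(s,s',\xi)=(\delta s',s,\delta\xi),\qquad G(s,s',\xi)=W(s'-s)+(1-\delta)s,$$

and let $Lv=(v,v,0)/(1-\delta)$ for $v\in\Re^l$. The eigenvalues of $T$ are $\pm1/2$ and $1/4$, and $e=(0,0,1)$ is an eigenvector. We have

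$$GL=I,\qquad(I-T)Lv=(v,0,0).$$

The matrix

$$Q=\tfrac12G^TG+(I-LG)^T(I-LG)$$

is positive definite, and it satisfies $L^TQ=G/2$ and $L^TQL=I/2$. Let $N,\tau,\Xi,S$ be given by Proposition 3.1 for $T,e,Q$.

*Step 3: a positive definite LCP.* For a large constant $R'$, put $Y_0=(\sigma_0,0,-R')$ and $y^*=-\Xi Y_0$. Since $\Xi e>0$, we have $y^*>0$ for all $x_0\in X$ once $R'$ is large. Consider the LCP associated with minimizing

$$\tfrac14\|v\|^2-\tfrac12b^Tv+\tfrac12(y-y^*-\Xi Lv)^TN(y-y^*-\Xi Lv) \tag{4.4}$$

over $t=(v,y)\ge0$. The Hessian is positive definite and independent of $x_0$, and the linear term is affine in $x_0$. The gradient at $(0,y^*)$ is $(-b/2,0)$. Hence $(0,y^*)$ is the solution, and it is strictly complementary.

Apply (2.2) from $t^0=0$, updating first $v$ with all factors equal to 2 and then $y$ with the factors $\tau$. The $v$-block of the Hessian is $I/2+L^TQL=I$. At $y=y^*+\Xi Y$, the gradient in $v$ is $v-(GY+b)/2$. The sweep over $y$ multiplies $y-y^*-\Xi Lv$ by $S$, provided that the resulting $y$ is nonnegative. Under this proviso, (3.2) gives $y^k=y^*+\Xi Y_k$, where

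$$v^{k+1}=(-v^k+GY_k+b)_+,\qquad Y_{k+1}=TY_k+(v^{k+1},0,0). \tag{4.5}$$

By (4.2) and (4.3), the solution of (4.5) in cases (a) and (b) is

$$\begin{aligned}v^{2j}&=u_j,& Y_{2j}&=(\sigma_j,\,0,\,-R'\delta^{2j}),\\ v^{2j+1}&=0,& Y_{2j+1}&=(0,\,\sigma_j,\,-R'\delta^{2j+1}).\end{aligned} \tag{4.6}$$

The vector $y^*+\Xi Y_k$ equals $R'(1-\delta^k)\Xi e$ plus a term bounded independently of $k$, $x_0$ and $R'$. It is therefore positive for all $k\ge1$ when $R'$ is large. So the proviso holds at every step, and (4.6) describes the actual iterates. They are bounded uniformly in $k$ and $x_0$.

*Step 4: the SOCCP.* Apply Lemma 2.1 to this LCP, with one large $R>0$ for all $x_0$. This gives $\mathcal K$, $M$ and $q(\cdot)$. The solution has $t=(0,y^*)$ and $t'=0$, and it is strictly complementary because $R>0$.

The matrix $\Xi$ has a left inverse, so $Y_k$ is a fixed linear function of $z^k-z^*$. Let $\Phi$ be this function, followed by applying $V$ to the first component. Statements (a) and (b) now follow from (4.6) and Step 1.

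Finally, start from any point of $\mathcal K$ close to $z^*$. By continuity of the sweep and strict complementarity, the next iterate is close to $z^*$ and has $t'=0$, $v=0$ and $y>0$. On such points a sweep multiplies $y-y^*$ by $S$. Since $\varrho(S)<1$, the solution is locally attracting. ∎

For example, take $\eta=0$ and the tent map $f(x)=2x_+-4(x-\frac12)_+$ on $[0,1]$. If $x_0$ has a dense orbit, the block SOR sequence is bounded and has uncountably many accumulation points.

For the main application, we need the following result. Let $\operatorname{sat}(x)=x_+-(x-\mathbf 1)_+$, and fix a universal Turing machine.

**Proposition 4.1** (Siegelmann and Sontag [12]) *There are a rational matrix $W_1\in\Re^{r\times r}$, a rational vector $c_1$, a coordinate function $\eta$, and a computable map from machine inputs to rational points $x_0\in[0,1]^r$, with the following property. Let $x_{j+1}=\operatorname{sat}(W_1x_j+c_1)$. If the machine does not halt on the input, then $\eta(x_j)=0$ for all $j$. If it halts, then $\{\eta(x_j)\}$ has a first nonzero term, and this term is 1.*

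**Theorem 4.2** *Suppose that Assumption A holds. Then there are a product $\mathcal K$ of copies of $\mathcal K^2$, a symmetric positive definite $M$ with $\operatorname{cond}(M_{ii})<\kappa$ for all $i$, and an affine map $q(\cdot)$ on $\Re^r$ such that:*

(a) *For every $x\in[0,1]^r$, all subproblems for SOCCP$(q(x),M,\mathcal K)$ are uniquely solvable, and the solution is strictly complementary and locally attracting.*

(b) *No algorithm decides, given a rational $x\in[0,1]^r$, whether the block SOR method for this problem converges from $z^0=0$.*

*If $\omega$ and $\gamma$ are algebraic, then the entries of $M$ and the coefficients of $q(\cdot)$ can be chosen algebraic.*

**Proof.** The map in Proposition 4.1 is a network map that sends $[0,1]^r$ into itself. Theorem 4.1 gives (a). It also shows that, when $x$ encodes a machine input, the method converges if and only if the machine halts. This proves (b).

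For the last assertion, shrink $J$ to have rational endpoints, and choose $\Lambda$, $R$, $R'$ and the coefficients of $\sigma_0$ rational. Then $T$, $e$ and $Q$ are rational. For the value of $m$ in Proposition 3.1, the admissible triples $(N,\tau,\Xi)$ form a nonempty semialgebraic set defined over the rationals. By the Tarski–Seidenberg principle, this set contains an algebraic point. The rest of the construction uses only rational operations on this point and on $\omega$ and $\gamma$. ∎

The proof also gives the corresponding statement for the scalar method (2.2) on symmetric positive definite LCPs, with individual relaxation factors in any prescribed neighborhood of 2.

## 5 Failure of the subproblem solver

So far we have assumed that the subproblems (2.1) are solved exactly. In this section, we return to the range (1.2) and examine the procedure proposed for solving them.

A subproblem has the form SOCCP$(r,B,\mathcal K^l)$, where $r=(r_1,r_2)$ and

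$$B=\begin{pmatrix}b_1&0\\ b_2&B_3\end{pmatrix}.$$

Suppose that $r_1>0$ and $r\notin\mathcal K^l$. Then $-B^{-1}r\notin\mathcal K^l$, and [8, Procedure 4.1] looks for a zero of

$$\phi(\lambda)=\frac1{\|w(\lambda)\|}-1,\qquad w(\lambda)=-\big(\lambda(b_1I+B_3)+r_1I\big)^{-1}(\lambda b_2+r_2).$$

It starts at $\lambda_0=0$ with a bracket $(0,\beta_0)$, where either $\phi(\beta_0)>0$ or $\beta_0=+\infty$. Each iterate replaces the left endpoint if $\phi<0$ there, and the right endpoint if $\phi>0$. The next iterate is the Newton point if this lies in the open bracket, and the midpoint otherwise.

Such a rule need not make the length of the bracket tend to zero. A counterexample to a bisection–Newton rule for a different equation appears in [15]. We show that a failure can occur for the special functions $\phi$ produced by the block SOR method.

**Theorem 5.1** *Suppose that (1.2) holds and $(\gamma\omega)^2>104/27$. Then there is a symmetric positive definite problem on $\mathcal K^4$ with the following property. On the first subproblem from $z^0=0$, the procedure with $\beta_0=+\infty$, or with any admissible $\beta_0\ge2$, generates an infinite sequence such that $\big|\|w(\lambda_j)\|-1\big|>1/2$ for all $j$.*

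**Proof.** We construct a two-cycle of Newton's method that attracts from outside. Let $g=25/27$, let $h$ be near $26/27$, and let $\varepsilon>0$ be small. For $x>\varepsilon$, put

$$P(x)=1-2gx+hx^2+\frac{3\varepsilon}{10}\Big(\frac{x}{x-\varepsilon}\Big)^2,\qquad\chi(x)=\frac{x}{\sqrt{P(x)}}-1 .$$

The Newton map $\mathcal N(x)=x-\chi(x)/\chi'(x)$ has derivative $\chi\chi''/(\chi')^2$.

At $x=2\varepsilon$, the last term of $P$ and its first two derivatives are $6\varepsilon/5$, $-6/5$ and $3/\varepsilon$. Hence, as $\varepsilon\to0$ and uniformly in $h$,

$$\chi(2\varepsilon)\to-1,\qquad\chi'(2\varepsilon)\to1,\qquad\chi''(2\varepsilon)\to2g+\tfrac65-3=\tfrac7{135}.$$

It follows that $\mathcal N(2\varepsilon)\to1$ and $\mathcal N'(2\varepsilon)\to-7/135$.

Near $x=1$, all these functions are smooth in $\varepsilon$ at $\varepsilon=0$. For $\varepsilon=0$ we have $\chi'=(1-gx)P^{-3/2}$, so

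$$\mathcal N(1)=1-\tfrac{27}2\,\zeta^2(1-\zeta),\qquad\zeta=\sqrt{h-23/27}.$$

This expression changes sign at $h=26/27$, where $\zeta=1/3$. At that value, $\chi(1)=\chi'(1)=2$ and $\chi''(1)=-27$, so $\mathcal N'(1)=-27/2$.

By the intermediate value theorem, there is $h=h(\varepsilon)\to26/27$ such that $\alpha=2\varepsilon$ and $\beta=\mathcal N(\alpha)$ satisfy $\mathcal N(\beta)=\alpha$. For small $\varepsilon$, both $\mathcal N'(\alpha)$ and $\mathcal N'(\beta)$ are negative, and their product is close to $7/10$. Fix such an $\varepsilon$, small enough that also $g^2<h<(\gamma\omega)^2/4$. For $x_0\in(\varepsilon,\alpha)$ close to $\alpha$, the Newton iterates $x_{2j}$ increase strictly to $\alpha$, and the iterates $x_{2j+1}$ decrease strictly to $\beta$.

We now realize $\chi$ by a subproblem. Put $g'=\sqrt{h-g^2}$ and $k=2x_0/(x_0-\varepsilon)>2$, and let

$$b_1=1,\qquad b_2=(2g,\,2g',\,0),\qquad B_3=\operatorname{diag}(1,1,k-1),$$
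$$r_1=2x_0,\qquad r_2=\big(2gx_0-2,\ 2g'x_0,\ -k\sqrt{3\varepsilon/10}\big).$$

With $x=\lambda+x_0$, we obtain

$$w(\lambda)=\Big(\frac1x-g,\ -g',\ \frac{\sqrt{3\varepsilon/10}}{x-\varepsilon}\Big),\qquad\phi(\lambda)=\chi(x).$$

In particular, $\|r_2\|/r_1=\|w(0)\|>1$, so $r\notin\mathcal K^4$. This is the first subproblem from the origin for

$$q=r,\qquad M=\begin{pmatrix}\omega&b_2^T/\gamma\\ b_2/\gamma&\omega B_3\end{pmatrix}.$$

The matrix $M$ is positive definite because $b_2^TB_3^{-1}b_2=4h<(\gamma\omega)^2$.

The first Newton point is close to 1, so it lies in $(0,\beta_0)$. By the strict monotonicity above, every later Newton point lies strictly inside the current bracket. Thus bisection is never used, and $\lambda_j=x_j-x_0$ for all $j$. The norm $\|w(\lambda_j)\|$ is of order $1/\varepsilon$ for even $j$ and close to $1/3$ for odd $j$. ∎

The hypothesis holds whenever (1.2) holds and $\gamma\omega\ge1.963$. It therefore covers the whole boundary curve $\omega=2/\gamma$, $\gamma>1$. The failure is easy to repair by a standard device (compare [4]): keep a finite bracket, and force a bisection whenever a fixed number of steps has failed to halve it.

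## 6 Concluding remarks

We have shown that (1.2) is the exact parameter range in which the block SOR method, with exactly solved subproblems, converges on all positive definite problems. Outside it, for $\omega<2$, convergence is still guaranteed when the diagonal blocks have condition numbers below $\kappa^*$. Under any bound larger than $\kappa^*$, convergence from the origin is undecidable. In that regime, no algorithmically checkable condition on $(M,q)$ can be both necessary and sufficient for it.

The simulation relies on exact arithmetic and on specially constructed matrices. It does not estimate how often the method fails on random problems such as those in [8]. We do not know whether convergence from *all* starting points is also undecidable. Nor do we claim that $104/27$ is the best constant in Theorem 5.1; the exact range in which the unmodified subproblem solver always converges remains open.
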